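\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bd}{\bs{d}}
\newcommand{\be}{\bs{e}}
\newcommand{\bn}{\bs{n}}
\newcommand{\br}{\bs{r}}
\newcommand{\bss}{\bs{s}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bC}{\bs{C}}
\newcommand{\bD}{\bs{D}}
\newcommand{\bF}{\bs{F}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bK}{\bs{K}}
\newcommand{\bR}{\bs{R}}
\newcommand{\bS}{\bs{S}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\bgam}{\bs{\gamma}}
\newcommand{\bphi}{\bs{\phi}}
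\newcommand{\bpsi}{\bs{\psi}}
\newcommand{\bGam}{\bs{\Gamma}}
\newcommand{\bPi}{\bs{\Pi}}
\newcommand{\bSig}{\bs{\Sigma}}
\newcommand{\bwt}{\widetilde{\bw}}
\newcommand{\cA}{\bs{\mathcal{A}}}
\newcommand{\cB}{\bs{\mathcal{B}}}
\newcommand{\cM}{\bs{\mathcal{M}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\bar{\lambda}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Oracle Performance and a Sharp Regularization Threshold for Reweighted Proximal Multitask Learning over Networks}
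\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proximal multitask diffusion LMS strategy of Nassif, Richard, Ferrari, and Sayed with reweighted $\ell_1$-norm co-regularizers. Let $\mu$ be the step-size, $\eta$ the regularization strength, and $\epsilon$ the reweighting constant. The known stability theorems bound the bias by a multiple of $\eta/\epsilon$ and state that the mean-square error stays finite. For networks with balanced inter-cluster weights and data with finite moments, we bound the mean-square distance between the iterates and those of a centralized oracle that is told which entries the tasks have in common. This distance is $o(\mu)$ over an explicit range of parameters. In this range the bias is $o(\sqrt{\mu})$, although $\eta/\epsilon\gg\sqrt{\mu}$, and every node attains the mean-square deviation of the oracle, leading constant included. Under an additional isotropy condition on the gradient noise, we also evaluate the deviation exactly at the critical scale $\eta=\kappa\mu$. It is a piecewise linear function of $\kappa$, given by a maximum over partitions of the clusters. It equals the oracle value if and only if $\kappa$ is at least the reciprocal of the smallest strength of the graphs that describe the common entries.
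\end{abstract}

\section{Introduction}

We consider adaptive networks in which several clusters of nodes estimate different but related parameter vectors from streaming data. Suppose that the vectors of adjacent clusters agree in many entries. If the positions of these entries are known, the clusters can pool their data on them, as in~\cite{plata}. If they are not, cooperation can be induced by a co-regularizer. Quadratic co-regularizers are studied in~\cite{chen2014}. Nassif, Richard, Ferrari, and Sayed~\cite{nassif} proposed a proximal diffusion strategy with $\ell_1$-norm and reweighted $\ell_1$-norm~\cite{candes} co-regularizers. In their experiments, the reweighted version is the better of the two, and it is competitive with a strategy that knows the common entries.

The available theory does not account for this behavior. For the reweighted strategy, Theorem~1 of~\cite{nassif} bounds the steady-state bias by
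\begin{equation}
\label{eq:old}
\frac{1}{\epsilon}\cdot\frac{\eta\,\mu_{\max}\,s_{\max}\sqrt{M}}{1-\|\cB\|_{b,\infty}},
\end{equation}
where $M$ is the dimension of the tasks, $s_{\max}$ is a constant of the network, and $\cB$ is the mean transition matrix. The step-sizes are of order $\mu$, and so is $1-\|\cB\|_{b,\infty}$. Hence~\eqref{eq:old} is of order
\begin{equation}
\lambda\triangleq\eta/\epsilon,
\end{equation}
the largest force that the co-regularizer can exert. Theorem~2 of~\cite{nassif} states that the mean-square error is bounded, once higher-order terms in $\mu$ are discarded. A stability analysis for jointly sparse tasks is given in~\cite{jin}. The strongest later result that we know of is due to Zgheib, Calatroni, Antonini, and Nassif~\cite[Theorem~1]{zgheib}. It covers general strongly convex costs, and places the iterates within $O(\mu)$ of the regularized optimum in the mean-square sense. It requires a convex co-regularizer whose force is $O(\sqrt{\mu})$, and so it does not apply to reweighting. Moreover, an error of order $\mu$ is also achieved without cooperation. Any benefit of cooperation lies in the leading constant, which these bounds do not determine.

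Related questions have been examined in other settings. Single-task LMS filters with sparsity penalties are analyzed in~\cite{lorenzo,su,taheri}. An oracle-level deviation is derived in~\cite{hu} for a different, single-agent algorithm, by assuming that its inactive coefficients are mostly zero in steady state. The oracle property of concave and adaptive penalties is classical for batch estimators~\cite{fan,zou}; see~\cite{mukherjee} for a recent multitask result. Small step-size limits of stationary laws are obtained in~\cite{wang,zhang} for recursions with a fixed mean field. In the regime that interests us, the mean field is discontinuous and non-monotone, and it becomes singular as $\mu\to0$.

In this work, we keep the algorithm of~\cite{nassif} unchanged and prove two results. Theorem~\ref{th:oracle} shows that, for every $\vartheta\in(0,1)$, the steady-state mean-square distance between the iterates and those of an unbiased oracle is at most a constant times
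\begin{equation}
\label{eq:E}
E_\vartheta\triangleq\eta^2+\lambda^{2+\vartheta}+\mu\,\min\Big\{1,\frac{\mu}{\lambda^2}+\frac{\mu}{\eta}\Big\}^{\vartheta}.
\end{equation}
This improves the order of~\eqref{eq:old} whenever $\epsilon\ll1$ and $\sqrt\mu\ll\lambda\ll1$. It gives the exact first-order mean-square deviation (MSD) when, in addition, $\mu\ll\eta\ll\sqrt{\mu}$ and $\lambda^{2+\vartheta}\ll\mu$. Theorem~\ref{th:threshold} treats the boundary $\eta=\kappa\mu$ for isotropic gradient noise. It gives the MSD in closed form, together with a necessary and sufficient condition on $\kappa$ for oracle performance. No higher-order term is discarded in the proofs. In return, we need conditions on the moments and on the network weights that are not imposed in~\cite{nassif}.

We borrow several tools. The reduction to centroids follows~\cite{chensayed}. The representation of a non-convex interaction as a Gaussian mixture that is log-concave in logarithmic variables is an idea that we take from Brydges and Spencer~\cite{brydges}. Gaussian mixtures are used to prove Poincar\'e inequalities in~\cite{barthe}. The onset of collapse in logarithmic gases is related to the arboricity of a graph in~\cite{andreasson}. Our threshold concerns complete collapse, and involves instead the strength of a graph~\cite{cunningham}.

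\textbf{Notation.} Vectors and matrices are written in boldface, $[\cdot]_m$ is the $m$-th entry of a vector, $\|\cdot\|$ is the Euclidean norm, and $\|\bx\|_{\bK}^2=\bx^\top\bK\bx$. We write $\|\cdot\|_{b,\infty}$ for the block maximum norm and $\|\bx\|_{L^p}=(\E\|\bx\|^p)^{1/p}$. Node $k$ has neighborhood $\N_k$ and belongs to cluster $\C(k)$. The positive constants $c$ and $C$ may change from line to line. They may depend on the network, the data distribution, the tasks, and fixed exponents, but not on $\mu$, $\eta$, $\epsilon$, the time $i$, or the initial condition. A relation holds \emph{eventually} if it holds for all large $i$, the other parameters being fixed. For a nonnegative sequence $f(i)$, we set
\[
\av\{f\}\triangleq\limsup_{i\to\infty}\ \mu\sum_{n=i}^{i+\lceil1/\mu\rceil-1}f(n).
\]
Summing over consecutive windows shows that, for a nonnegative sequence $V(i)$,
\begin{equation}
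\label{eq:window}
V(i+1)\le(1-c\mu)V(i)+\mu f(i)\ \text{ eventually}\quad\Longrightarrow\quad\limsup_{i\to\infty}V(i)\le C\av\{f\}.
\end{equation}

\section{Multitask diffusion LMS with reweighted coregularization}

\subsection{Network model and problem formulation}

The network has $N$ nodes, partitioned into clusters $\C_1,\ldots,\C_Q$. At time $i$, node $k$ observes a regressor $\bx_k(i)\in\mathbb{R}^M$ and the scalar
\begin{equation}
d_k(i)=\bx_k^\top(i)\bw_k^o+z_k(i),
\end{equation}
where $\bw_k^o=\bw^o_{\C_q}$ for $k\in\C_q$. The strategy of~\cite{nassif} is
\begin{equation}
\label{eq:alg}
\left\{
\begin{aligned}
\bpsi_k(i+1)&=\bw_k(i)+\mu_k\sum_{\ell}c_{\ell k}\,\bx_\ell(i)\big[d_\ell(i)-\bx_\ell^\top(i)\bw_k(i)\big],\\
\bphi_k(i+1)&=\sum_{\ell}a_{\ell k}\,\bpsi_\ell(i+1),\\
\bw_k(i+1)&=\prox_{\eta\mu_kg_{k,i+1}}\big(\bphi_k(i+1)\big),
\end{aligned}
\right.
\end{equation}
where $\prox_g(\bphi)$ minimizes $g(\bw)+\frac12\|\bw-\bphi\|^2$, and
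\begin{equation}
g_{k,i+1}(\bw)=\sum_{\ell}p_{k\ell}\sum_{m=1}^M\alpha_{k\ell}^m(i)\,\big|[\bw-\bphi_\ell(i+1)]_m\big|,\qquad
\alpha_{k\ell}^m(i)=\frac{1}{\epsilon+\big|[\bw_k(i-1)-\bw_\ell(i-1)]_m\big|}.
\end{equation}
The matrix $\bA=[a_{\ell k}]$ is left-stochastic and $\bC=[c_{\ell k}]$ is right-stochastic. Their entries vanish unless $\ell\in\N_k\cap\C(k)$. The weights $p_{k\ell}=p_{\ell k}\ge0$ vanish unless $\ell\in\N_k\setminus\C(k)$. We take $\eta,\epsilon>0$ and $\mu_k=\mu h_k$ with fixed $h_k>0$. The initial values $\bw_k(-1)=\bw_k(0)$ are deterministic and arbitrary.

The optimality condition of the proximal step reads $\bw_k(i+1)=\bphi_k(i+1)-\eta\mu_k\bGam_{k,i+1}$, with
\begin{equation}
\label{eq:Gamma}
[\bGam_{k,i+1}]_m=\sum_\ell p_{k\ell}\,\alpha_{k\ell}^m(i)\,\varsigma_{k\ell}^m(i),
\end{equation}
where $\varsigma_{k\ell}^m(i)\in[-1,1]$ is a subgradient of $|\cdot|$ at $[\bw_k(i+1)-\bphi_\ell(i+1)]_m$. In particular, $\eta\|\bGam_{k,i+1}\|\le C\lambda$.

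We suppose throughout that no column of $\bC$ is zero and that the block of $\bA$ associated with each cluster is primitive. Let $\pi_k>0$ be the Perron weights, defined by $\sum_ka_{\ell k}\pi_k=\pi_\ell$ and $\sum_{k\in\C_q}\pi_k=1$. Set
\begin{equation}
\bar c_\ell\triangleq\sum_kc_{\ell k}\pi_kh_k>0,\qquad P_{qq'}\triangleq\sum_{k\in\C_q}\sum_{\ell\in\C_{q'}}\pi_kh_k\,p_{k\ell}.
\end{equation}

\begin{assumption}[Balanced weights]
\label{as:balance}
There exist $\nu_1,\ldots,\nu_Q>0$ such that $W_{qq'}\triangleq\nu_qP_{qq'}$ is symmetric in $q$ and $q'$.
\end{assumption}

This always holds if the graph of clusters is a tree. On any graph, it holds if $\pi_kh_k$ is constant within each cluster. That is the case for doubly-stochastic $\bA$ with uniform step-sizes, and for any $\bA$ with $h_k=1/\pi_k$.

\subsection{Oracle strategy}

Let $\cG_m$ be the graph on $\{1,\ldots,Q\}$ in which $q$ and $q'$ are joined, with weight $W_{qq'}$, when $W_{qq'}>0$ and $[\bw^o_{\C_q}]_m=[\bw^o_{\C_{q'}}]_m$. Let $\cE$ be the disjoint union of the edge sets of $\cG_1,\ldots,\cG_M$. For an edge $j\in\cE$ that joins $q<q'$ in $\cG_m$, write $W_j=W_{qq'}$ and define $\bb_j\in\mathbb{R}^{QM}$ by $\bb_j^\top\by=[\by_q-\by_{q'}]_m$, where $\by=\col\{\by_q\}$. The vector of tasks lies in the subspace
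\begin{equation}
\cS\triangleq\{\by\in\mathbb{R}^{QM}:\ \bb_j^\top\by=0\text{ for all }j\in\cE\},
\end{equation}
which the nodes do not know. Let $\bD\triangleq\diag\{\nu_q^{-1}\bI_M\}$. We equip $\mathbb{R}^{QM}$ with the inner product $\langle\by,\by'\rangle=\by^\top\bD^{-1}\by'$, and denote the associated norm by $|\by|$. Let $\bPi$ be the orthogonal projector onto $\cS$ for this inner product. The oracle is the centralized projected LMS filter
\begin{equation}
\label{eq:oracle}
\bw^{\rm or}(i+1)=\bPi\,\col\Big\{\bw_q^{\rm or}(i)+\mu\sum_{\ell\in\C_q}\bar c_\ell\,\bx_\ell(i)\big[d_\ell(i)-\bx_\ell^\top(i)\bw_q^{\rm or}(i)\big]\Big\}_{q=1}^Q,\qquad\bw^{\rm or}(0)=\bs0.
\end{equation}
It uses the same data and the same effective step-sizes as~\eqref{eq:alg}, and it enforces all the true equalities between adjacent clusters.

\section{Stability and performance analysis}

\subsection{Error vector recursion}

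Let $\bwt_k(i)\triangleq\bw_k^o-\bw_k(i)$ and $\widetilde{\bphi}_k(i)\triangleq\bw_k^o-\bphi_k(i)$. The network, centroid, and oracle errors are
\[
\bwt(i)\triangleq\col\{\bwt_k(i)\}_{k=1}^N,\qquad\by(i)\triangleq\col\Big\{\sum_{k\in\C_q}\pi_k\bwt_k(i)\Big\}_{q=1}^Q,\qquad\bv(i)\triangleq\col\{\bw^o_{\C_q}\}_{q=1}^Q-\bw^{\rm or}(i).
\]

\begin{assumption}[Independent data]
\label{as:data}
The sequences $\{\bx_k(i)\}_i$ and $\{z_k(i)\}_i$, $k=1,\ldots,N$, are mutually independent. Each is i.i.d., with zero mean and finite moments of all orders. The covariances $\bR_{\bx,k}$ are positive definite and the variances $\sigma^2_{z,k}$ are positive.
\end{assumption}

Put $\bR_k(i)=\sum_\ell c_{\ell k}\bx_\ell(i)\bx_\ell^\top(i)$, $\bR_k=\E\bR_k(i)$, $\cA=\bA\otimes\bI_M$, $\cM=\diag\{\mu_k\bI_M\}$, and $\cB=\cA^\top(\bI-\cM\diag\{\bR_k\})$. As in~\cite{nassif},
\begin{equation}
\label{eq:net}
\bwt(i+1)=\cB\,\bwt(i)+\mu\,\bs m(i)+\eta\,\cM\col\{\bGam_{k,i+1}\},
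\end{equation}
where
\[
\bs m(i)=-\cA^\top\col\Big\{h_k[\bR_k(i)-\bR_k]\bwt_k(i)+h_k\sum_\ell c_{\ell k}\bx_\ell(i)z_\ell(i)\Big\}
\]
is a martingale difference. At the level of the clusters, we introduce
\begin{equation}
\bH\triangleq\diag\Big\{\sum_{\ell\in\C_q}\bar c_\ell\bR_{\bx,\ell}\Big\},\qquad
\bss(i)\triangleq-\col\Big\{\sum_{\ell\in\C_q}\bar c_\ell\,\bx_\ell(i)z_\ell(i)\Big\},\qquad
\bS\triangleq\diag\Big\{\sum_{\ell\in\C_q}\bar c_\ell^{\,2}\sigma^2_{z,\ell}\bR_{\bx,\ell}\Big\}.
\end{equation}
The vectors $\bss(i)$ are i.i.d., with zero mean and covariance $\bS\succ0$. The matrix $\bH$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with smallest eigenvalue $h>0$. Averaging~\eqref{eq:net} with the Perron weights, and subtracting~\eqref{eq:oracle} from the vector of tasks, we obtain
\begin{align}
\by(i+1)&=\by(i)+\mu\big[-\bH\by(i)-\eta\bD\bF(\by(i))+\bss(i)+\bn(i)+\br(i)\big],\label{eq:y}\\
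\bv(i+1)&=\bv(i)+\mu\big[-\bPi\bH\bv(i)+\bPi\bss(i)+\bn'(i)\big],\label{eq:v}
\end{align}
where
\begin{align}
\bF(\by)&\triangleq\sum_{j\in\cE}W_j\frac{\sign(\bb_j^\top\by)}{\epsilon+|\bb_j^\top\by|}\,\bb_j,\\
\bn(i)&\triangleq-\col\Big\{\sum_{k\in\C_q}\pi_kh_k[\bR_k(i)-\bR_k]\bwt_k(i)\Big\},\qquad
\bn'(i)\triangleq-\bPi\col\Big\{\sum_{k\in\C_q}\pi_kh_k[\bR_k(i)-\bR_k]\bv_q(i)\Big\},\\
\br(i)&\triangleq\col\Big\{\sum_{k\in\C_q}\pi_kh_k\big(\bR_k[\by_q(i)-\bwt_k(i)]+\eta\bGam_{k,i+1}\big)\Big\}+\eta\bD\bF(\by(i)).\label{eq:r}
\end{align}
Both $\bn(i)$ and $\bn'(i)$ are martingale differences. The term $\bF$ is an idealized attraction between common entries, and $\br(i)$ collects everything that it leaves out. Let
\[
\lb\triangleq\lambda+\sqrt\mu,
\]
and let $\zeta(i)$ be the largest distance from $\by_q(i)$ to one of $\bwt_k(i-1)$, $\bwt_k(i)$, $\bwt_k(i+1)$, $\widetilde\bphi_k(i+1)$, over all $q$ and $k\in\C_q$. Assumptions~\ref{as:balance} and~\ref{as:data} are in force from now on.

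\begin{lemma}[Moment bounds]
\label{lem:mom}
Let $p\ge2$. For all sufficiently small $\mu$ and all $\lambda\le1$, we eventually have
\[
\|\bwt(i)\|_{L^p}\le C\lb,\qquad\|\bv(i)\|_{L^p}\le C\sqrt\mu,\qquad\|\zeta(i)\|_{L^p}\le C\mu.
\]
\end{lemma}

\begin{proof}
We have $\|\cB\|_{b,\infty}\le1-c\mu$ and $\|\bs m(i)\|_{L^p}\le C(1+\|\bwt(i)\|_{L^p})$. The last term of~\eqref{eq:net} is at most $C\mu\lambda$ in norm. We iterate~\eqref{eq:net} and apply the Burkholder and Minkowski inequalities to the martingale part. With $f(i)=\|\bwt(i)\|_{L^p}^2$, this gives
\[
f(i)\le C(1-c\mu)^{2i}f(0)+C\lambda^2+C\mu^2\sum_{n<i}(1-c\mu)^{2(i-1-n)}\big(1+f(n)\big).
\]
The last term is at most $C\mu(1+\max_{n<i}f(n))$, so $f$ is bounded when $\mu$ is small. Then $\limsup f\le C\lambda^2+C\mu(1+\limsup f)$, which proves the first bound. The second follows in the same way from~\eqref{eq:v}, because $\bv(i)\in\cS$ and $\bI-\mu\bPi\bH$ contracts $\cS$ by the factor $1-h\mu$.

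By the first bound, $\bwt(i+1)-\cA^\top\bwt(i)$ is eventually $O(\mu)$ in $L^p$. By primitivity, the powers of $\cA^\top$ decay geometrically, at a rate independent of $\mu$, on the invariant subspace of vectors whose centroids vanish. Hence $\bwt_k(i)-\by_q(i)$ is eventually $O(\mu)$ in $L^p$ for $k\in\C_q$. So are $\by(i+1)-\by(i)$ and $\bwt_k(i+1)-\widetilde\bphi_k(i+1)$, and the third bound follows.
\end{proof}

Recursion~\eqref{eq:v} shows that $\E\bv(i)\to\bs0$. Let $\bX$ be the unique symmetric matrix with range in $\cS$ such that
\begin{equation}
\label{eq:lyap}
\bPi\bH\bX+\bX(\bPi\bH)^\top=\bPi\bS\bPi^\top,
\end{equation}
and let $\bX_{qq}$ be its $q$-th diagonal block. Since $\bn'(i)$ and $\bss(i)$ are uncorrelated, the matrix $\bY(i)=\E\bv(i)\bv^\top(i)$ eventually satisfies
\[
\bY(i+1)=(\bI-\mu\bPi\bH)\bY(i)(\bI-\mu\bPi\bH)^\top+\mu^2\bPi\bS\bPi^\top+O(\mu^3).
\]
The constant sequence $\mu\bX$ satisfies the same relation. Therefore
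\begin{equation}
\label{eq:orcov}
\limsup_{i\to\infty}\big\|\E\bv(i)\bv^\top(i)-\mu\bX\big\|\le C\mu^2.
\end{equation}

The remainder $\br(i)$ can be as large as $\lambda$, because the signs in~\eqref{eq:Gamma} need not agree with those in $\bF$. The next lemma shows that the noise makes such disagreements rare. Its proof is a discrete form of the local-time argument behind Tanaka's formula. Let
\[
\omega_j(i)\triangleq\frac{\mu}{\mu+|\bb_j^\top\by(i)|},\qquad j\in\cE.
\]

\begin{lemma}[Remainder]
\label{lem:rem}
Let $\vartheta\in(0,1)$. For all sufficiently small $\mu$ and all $\lambda\le1$, we have $\|\br(i)\|\le C(\zeta(i)+\lambda)$ and
\begin{equation}
\label{eq:rem}
\av\{\E\omega_j\}\le C\lb^{\vartheta},\qquad\av\{\E\|\br\|^n\}\le C\big(\mu^n+\eta^n+\lambda^n\lb^{\vartheta}\big),\quad n=1,2.
\end{equation}
\end{lemma}

\begin{proof}
The first bound is immediate from~\eqref{eq:r}. Fix $j\in\cE$ and write $t(i)=\bb_j^\top\by(i)$. By~\eqref{eq:y} and Lemma~\ref{lem:mom},
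\[
t(i+1)=t(i)+\mu s+\mu e,\qquad s=\bb_j^\top\bss(i),\qquad\E|e|\le C\lb\ \text{ eventually}.
\]
Define $\Lambda$ by $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(t)=\mu^{-1}(\mu/(\mu+|t|))^{1/\vartheta}$. Then $|\Lambda'|\le C$ and $0\le\Lambda(t)\le C|t|$. Since $\mu+|t|+\mu|s|\le(\mu+|t|)(1+|s|)$, Taylor's formula gives
\[
\Lambda(t(i+1))\ge\Lambda(t(i))+\mu s\Lambda'(t(i))+\frac{\mu s^2}{2(1+|s|)^{1/\vartheta}}\,\omega_j(i)^{1/\vartheta}-C\mu|e|.
\]
The variable $s$ is independent of $t(i)$, and it has a fixed law with zero mean and positive variance. Hence, eventually,
\[
c\mu\,\E\omega_j(i)^{1/\vartheta}\le\E\Lambda(t(i+1))-\E\Lambda(t(i))+C\mu\lb.
\]
Summing over a window and using $\E\Lambda(t(i))\le C\lb$, we get $\av\{\E\omega_j^{1/\vartheta}\}\le C\lb$. The inequalities of H\"older and Jensen, together with Lemma~\ref{lem:mom}, then yield
\begin{equation}
\label{eq:occ}
\av\big\{\E[(1+\zeta/\mu)^2\omega_j]\big\}\le C\lb^\vartheta.
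\end{equation}

Now consider a term of~\eqref{eq:Gamma} with $k\in\C_q$, $\ell\in\C_{q'}$, and $p_{k\ell}>0$. Suppose first that the $m$-th entries of the two tasks agree. Let $j$ be the corresponding edge and $t=[\by_q(i)-\by_{q'}(i)]_m$. The arguments of $\alpha_{k\ell}^m(i)$ and $\varsigma_{k\ell}^m(i)$ are both within $2\zeta(i)$ of $-t$. If $|t|>2\zeta$, it follows that $\varsigma_{k\ell}^m=-\sign t$ and $|\alpha_{k\ell}^m-(\epsilon+|t|)^{-1}|\le2\zeta/(\epsilon|t|)$. In all cases, therefore,
\[
\eta\Big|\alpha_{k\ell}^m\varsigma_{k\ell}^m+\frac{\sign t}{\epsilon+|t|}\Big|\le2\lambda\,\frac{\mu+2\zeta}{\mu+|t|}=2\lambda\Big(1+\frac{2\zeta}{\mu}\Big)\omega_j.
\]
Suppose next that the two entries differ by $\Delta>0$. Then $\eta\alpha_{k\ell}^m(i)\le2\eta/\Delta$, except on the event $\|\bwt(i-1)\|>\Delta/4$, whose probability is eventually at most $C\lb^2$. Let $\Omega_i$ be the union of these finitely many events. Summing with the weights $\pi_kh_kp_{k\ell}$ and using $P_{qq'}=W_{qq'}/\nu_q$, we obtain
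\[
\|\br(i)\|\le C\Big[\zeta(i)+\eta+\lambda\mathbf 1_{\Omega_i}+\lambda\Big(1+\frac{\zeta(i)}{\mu}\Big)\sum_{j\in\cE}\omega_j(i)\Big].
\]
Since $\omega_j^2\le\omega_j$, the bounds~\eqref{eq:rem} follow from~\eqref{eq:occ} and Lemma~\ref{lem:mom}.
\end{proof}

\subsection{Mean and mean-square-error behavior}

\begin{theorem}
\label{th:oracle}
\textbf{\emph{(Distance to the oracle)}} Let Assumptions~\ref{as:balance} and~\ref{as:data} hold, and fix $\vartheta\in(0,1)$. There exist $\mu_0,C>0$ such that, for all $\mu\le\mu_0$, all $0<\eta\le\epsilon$, every initial condition, and every node $k\in\C_q$,
\begin{equation}
\label{eq:main}
\limsup_{i\to\infty}\E\|\bw_k(i)-\bw_q^{\rm or}(i)\|^2\le CE_\vartheta,
\end{equation}
with $E_\vartheta$ defined in~\eqref{eq:E}. Consequently,
\begin{align}
\limsup_{i\to\infty}\|\E\bwt_k(i)\|&\le C\sqrt{E_\vartheta},\label{eq:bias}\\
\limsup_{i\to\infty}\big|\E\|\bwt_k(i)\|^2-\mu\tr(\bX_{qq})\big|&\le C\big(E_\vartheta+\sqrt{\mu E_\vartheta}\big).\label{eq:msd}
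\end{align}
In particular, if $\eta=\mu^b$ and $\epsilon=\mu^a$ with
\begin{equation}
\label{eq:range}
\tfrac12<b<1,\qquad\tfrac13<b-a<\tfrac12,
\end{equation}
then the steady-state bias is $o(\sqrt\mu)$, and the steady-state MSD of every node is that of the oracle up to $o(\mu)$.
\end{theorem}

\begin{proof}
We omit the time index, mark the next iterate by a superscript $+$, and understand all estimates to hold eventually. Let $\bd=\by-\bv$. Since $\bv\in\cS$, the vector $\bd_\perp\triangleq(\bI-\bPi)\bd$ equals $(\bI-\bPi)\by$. Put $\rho=|\bd_\perp|$. By~\eqref{eq:y} and~\eqref{eq:v},
\begin{equation}
\label{eq:d}
\bd^+=\bd+\mu(\bI-\bPi)\bss+\mu\be,\qquad\be=-\bH\bd-(\bI-\bPi)\bH\bv-\eta\bD\bF(\by)+\bn-\bn'+\br.
\end{equation}
By Lemmas~\ref{lem:mom} and~\ref{lem:rem}, $\be$ is $O(\lb)$ in any fixed $L^p$. We have $\bb_j^\top\bPi=\bs0$ and, by equivalence of norms on the orthogonal complement of $\cS$, $\sum_j|\bb_j^\top\by|\ge c\rho$. Therefore
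\begin{equation}
\label{eq:force}
\langle\bPi\bd,\bD\bF(\by)\rangle=0,\qquad\langle\bd_\perp,\bD\bF(\by)\rangle=\sum_{j\in\cE}\frac{W_j|\bb_j^\top\by|}{\epsilon+|\bb_j^\top\by|}\ge\frac{c\rho}{\epsilon+\rho}.
\end{equation}
Let $\lambda_0=\min\{\lambda,\sqrt\eta\}\le1$ and $\sigma=\sqrt\mu/\lambda_0$, so that $\sigma^2=\max\{\mu/\lambda^2,\mu/\eta\}$.

Suppose first that $\sigma>1$. We expand $|\bd^+|^2$, use only the sign in~\eqref{eq:force}, and apply Young's inequality to the terms in $\bv$ and $\br$. This gives
\[
\E|\bd^+|^2\le(1-h\mu)\E|\bd|^2+C\mu\big(\mu+\E|\br|^2\big).
\]
By~\eqref{eq:window} and~\eqref{eq:rem}, $\limsup\E|\bd|^2\le C(\mu+\eta^2+\lambda^2\lb^\vartheta)\le CE_\vartheta$.

Suppose now that $\sigma\le1$. We flatten the quadratic Lyapunov function near $\cS$, so that the noise transverse to $\cS$ is counted mainly where the attraction dominates it. Set
\[
p=\frac{2}{1-\vartheta},\qquad\rho_0=\sqrt\mu\,\sigma^\vartheta,\qquad\chi(t)=\min\{1,t/\rho_0\}^p,\qquad V(\bd)=|\bPi\bd|^2+\int_0^\rho2t\chi(t)\,dt.
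\]
Then $V(\bd)\le|\bd|^2\le V(\bd)+\rho_0^2$. Write $\chi=\chi(\rho)$. The gradient of $V$ for $\langle\cdot,\cdot\rangle$ is $2\widehat\bd$, where $\widehat\bd=\bPi\bd+\chi\bd_\perp$ satisfies $|\widehat\bd|\le|\bd|$ and $|\bd-\widehat\bd|\le\rho_0$. The integral term of $V$ has a Lipschitz gradient, and its Hessian has norm at most $2(p+1)\chi(\rho)$. With $\delta=|\bd^+-\bd|$, we thus have
\begin{equation}
\label{eq:taylor}
V(\bd^+)\le V(\bd)+2\langle\widehat\bd,\bd^+-\bd\rangle+\mu^2|\be|^2+(p+1)\,\delta^2\chi(\rho+\delta).
\end{equation}
Note that $\delta^2\le2\mu^2(|\bss|^2+|\be|^2)$, that $\chi(\rho+\delta)\le2^p[\chi+(\delta/\rho_0)^p]$, and that $\bss$ is independent of $\chi$. The expectation of the last two terms of~\eqref{eq:taylor} is therefore at most
\begin{equation}
\label{eq:second}
C\mu^2\big[\E\chi+(\mu/\rho_0)^p+\lb^2\big].
\end{equation}
The martingale differences do not contribute to the expectation of the linear term. By~\eqref{eq:d} and~\eqref{eq:force}, this expectation is at most
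\begin{equation}
\label{eq:first}
2\mu\,\E\Big[-h|\bd|^2+C\rho_0|\bd|+|\bd||\br|+C\chi\rho|\bv|-\frac{c\eta\chi\rho}{\epsilon+\rho}\Big].
\end{equation}

The attraction weakens as $\rho$ grows, but the mean-square-error cost then takes over. Indeed, $\eta/(\epsilon+\rho)\ge\lambda/2$ if $\rho\le\epsilon$, whereas $\rho+\eta/(\epsilon+\rho)\ge\rho+\eta/(2\rho)\ge\sqrt{2\eta}$ if $\rho>\epsilon$. Since $|\bd|^2\ge\chi\rho^2$, there is a constant $c_1>0$ such that
\begin{equation}
\label{eq:restore}
\frac h4|\bd|^2+\frac{c\eta\chi\rho}{\epsilon+\rho}\ge2c_1\lambda_0\chi\rho.
\end{equation}
We set one half of the right-hand side against the term in $\bv$ of~\eqref{eq:first}, and the other half against the term in $\chi$ of~\eqref{eq:second}:
\begin{align*}
\chi\rho\,(C|\bv|-c_1\lambda_0)&\le C|\bd||\bv|\,\mathbf 1_{\{|\bv|>c\lambda_0\}}\le\frac h4|\bd|^2+C\frac{|\bv|^{p+2}}{\lambda_0^p},\\
\chi\,(C\mu-c_1\lambda_0\rho)&\le C\mu\Big(\frac{\mu}{\lambda_0\rho_0}\Big)^p=C\mu\sigma^2.
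\end{align*}
The second line holds because its left-hand side is positive only if $\rho\le C\mu/(c_1\lambda_0)$. Furthermore,
\[
\frac{\E|\bv|^{p+2}}{\lambda_0^p}\le C\mu\sigma^p\le C\mu\sigma^2,\qquad\Big(\frac\mu{\rho_0}\Big)^p\le\sigma^2,\qquad C\rho_0|\bd|+|\bd||\br|\le\frac h4|\bd|^2+C(\rho_0^2+|\br|^2).
\]
Collecting these estimates, we find
\[
\E V(\bd^+)\le\Big(1-\frac{h\mu}2\Big)\E V(\bd)+C\mu\big[\mu\sigma^{2\vartheta}+\mu\lb^2+\E|\br|^2\big].
\]
Here $\sqrt\mu\le\lambda$, so~\eqref{eq:window} and~\eqref{eq:rem} give $\limsup\E|\bd|^2\le C(\mu\sigma^{2\vartheta}+\eta^2+\lambda^{2+\vartheta})\le CE_\vartheta$.

In both cases, \eqref{eq:main} follows because $\|\bwt_k-\by_q\|\le\zeta$ and $\mu^2\le E_\vartheta$. Bounds~\eqref{eq:bias} and~\eqref{eq:msd} follow from $\E\bv(i)\to\bs0$, from~\eqref{eq:orcov}, and from the Cauchy--Schwarz inequality. Under~\eqref{eq:range}, $E_\vartheta=o(\mu)$ as soon as $(b-a)(2+\vartheta)>1$, which holds for $\vartheta$ close to one.
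\end{proof}

\subsection{Mean-square-error at the critical regularization strength}

We now determine what happens at the boundary $b=1$ of~\eqref{eq:range}. In this subsection, $\cE$ is nonempty and
\begin{equation}
\label{eq:crit}
\eta=\kappa\mu,\qquad\epsilon=\mu^a,\qquad\kappa>0,\quad\tfrac12<a<\tfrac23.
\end{equation}
The constants may depend on $\kappa$ and $a$.

\begin{assumption}[Isotropic gradient noise]
\label{as:iso}
The factors $\nu_q$ in Assumption~\ref{as:balance} can be chosen so that $\bS=2\bD$. They are chosen in this way.
\end{assumption}

For a balanced network with white regressors, this is only a normalization of the step-sizes. Indeed, the blocks of $\bS$ are then multiples of $\bI_M$, and multiplying the step-sizes of cluster $q$ by $t$ multiplies its block by $t^2$ and $\nu_q^{-1}$ by $t$.

Let $\bK=\diag\{\bK_q\}\triangleq\bD^{-1}\bH$. For a partition $\cP$ of $\{1,\ldots,Q\}$ into $|\cP|$ blocks, let $W_m(\cP)$ be the total weight of the edges of $\cG_m$ that join different blocks. Let $n_m$ be the number of connected components of $\cG_m$, so that $\dim\cS=\sum_mn_m$. Define
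\begin{equation}
\label{eq:Phi}
\Phi(\kappa)\triangleq\sum_{m=1}^M\max_{\cP}\big\{|\cP|-\kappa W_m(\cP)\big\},\qquad\kappa_\star\triangleq\max_{(m,\cP):\,|\cP|>n_m}\frac{|\cP|-n_m}{W_m(\cP)}.
\end{equation}
Thus $1/\kappa_\star$ is the smallest strength, in the sense of~\cite{cunningham}, of the graphs $\cG_m$ that have an edge. The partition into connected components shows that $\Phi(\kappa)\ge\dim\cS$. Equality holds if and only if $\kappa\ge\kappa_\star$.

We shall compare the scaled error $\by(i)/\sqrt\mu$ with the probability measure
\begin{equation}
\label{eq:gibbs}
\mathbb G_\tau(d\bxi)=\frac1{Z(\tau)}\,e^{-\frac12\bxi^\top\bK\bxi}\prod_{j\in\cE}(\tau+|t_j|)^{-\theta_j}\,d\bxi,\qquad t_j\triangleq\bb_j^\top\bxi,\quad\theta_j\triangleq\kappa W_j,
\end{equation}
at $\tau=\epsilon/\sqrt\mu$. Let $\bSig_\tau$ be its second-moment matrix.

\begin{lemma}[The comparison measure]
\label{lem:gibbs}
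For $0<\tau\le1/2$, the following hold.
\begin{enumerate}
\item[(i)] The fourth moments of $\mathbb G_\tau$ are bounded uniformly in $\tau$. Moreover, $\bSig_\tau\succeq\bX$ and $\tr(\bK\bX)=\dim\cS$.
\item[(ii)] $\tr(\bK\bSig_\tau)\to\Phi(\kappa)$ as $\tau\to0$.
\item[(iii)] $\var_{\mathbb G_\tau}(f)\le C\log^2(1/\tau)\,\E_{\mathbb G_\tau}\|\nabla f\|^2$ for every bounded smooth function $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We combine the identities
\[
(\tau+|t|)^{-\theta}=\frac1{\Gamma(\theta)}\int_0^\infty x^{\theta-1}e^{-x(\tau+|t|)}dx,\qquad e^{-x|t|}=\frac{x}{\sqrt{2\pi}}\int_0^\infty y^{-3/2}e^{-x^2/(2y)-yt^2/2}dy,
\]
and substitute $x=e^s$ and $y=e^\gamma$. This gives
\begin{equation}
\label{eq:mix}
(\tau+|t|)^{-\theta}=c_\theta\iint_{\mathbb R^2}\exp\Big((\theta+1)s-\frac\gamma2-\tau e^s-\frac12e^{2s-\gamma}-\frac12e^\gamma t^2\Big)\,ds\,d\gamma.
\end{equation}
Hence $\mathbb G_\tau$ is a mixture of centered Gaussian laws with covariances $\bK_{\bgam}^{-1}\preceq\bK^{-1}$, where $\bK_{\bgam}=\bK+\sum_je^{\gamma_j}\bb_j\bb_j^\top$. This bounds the fourth moments.

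Let the columns of $\bs V$ form a basis of $\cS$, so that $\bPi=\bs V(\bs V^\top\bD^{-1}\bs V)^{-1}\bs V^\top\bD^{-1}$. Substitution in~\eqref{eq:lyap} with $\bS=2\bD$ shows that $\bX=\bs V(\bs V^\top\bK\bs V)^{-1}\bs V^\top$. Therefore $\tr(\bK\bX)=\dim\cS$. Since $\bb_j^\top\bs V=\bs0$, we also have $\bX=\bs V(\bs V^\top\bK_{\bgam}\bs V)^{-1}\bs V^\top\preceq\bK_{\bgam}^{-1}$ for every $\bgam$.

(ii) For $\cJ\subseteq\cE$, write $\theta(\cJ)=\sum_{j\in\cJ}\theta_j$, and let $\rank\cJ$ be the rank of $\{\bb_j\}_{j\in\cJ}$. Put $G=\max_{\cJ}\{\theta(\cJ)-\rank\cJ\}$ and $n=\lceil\log_2(1/\tau)\rceil$. We claim that
\begin{equation}
\label{eq:Z}
c\,\tau^{-G}\le Z(\tau)\le C(n+1)^{|\cE|}\,\tau^{-G}.
\end{equation}
For the lower bound, take a maximizer $\cJ$, and integrate over the points of the unit ball that lie within distance $\tau$ of the subspace $\{t_j=0,\ j\in\cJ\}$. This set has volume at least $c\tau^{\rank\cJ}$, and the integrand is at least $c\tau^{-\theta(\cJ)}$ on it.

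For the upper bound, associate with $\bxi$ the nested sets $\cJ_l=\{j:|t_j|\le2^{-l}\}$, $l=1,\ldots,n$, and let $l_j$ be the number of these sets that contain $j$. The values of $(l_j)_{j\in\cE}$ divide the space into at most $(n+1)^{|\cE|}$ cells. On a cell, $\tau+|t_j|\ge2^{-l_j-1}$, so the product in~\eqref{eq:gibbs} is at most $C2^{\sum_l\theta(\cJ_l)}$. Choose a basis among the vectors $\bb_j$, $j\in\cJ_n$, and extend it successively within $\cJ_{n-1},\ldots,\cJ_1$. The selected forms $t_j$ are linearly independent and satisfy $|t_j|\le2^{-l_j}$ on the cell, and their indices $l_j$ add up to $\sum_l\rank\cJ_l$. The Gaussian measure of the cell is thus at most $C2^{-\sum_l\rank\cJ_l}$. Each cell contributes at most $C2^{nG}$ to $Z(\tau)$, and~\eqref{eq:Z} follows.

By the Cauchy--Binet formula, $\det\bK_{\bgam}$ is a polynomial in the variables $e^{\gamma_j}$ with nonnegative coefficients. Hence $\log\det\bK_{\bgam}$ is convex in $\bgam$. Insert~\eqref{eq:mix} in $Z(e^{-l})$, $l\in\mathbb R$, and integrate over $\bxi$, which produces the factor $(\det\bK_{\bgam})^{-1/2}$. The remaining integrand is jointly log-concave in $l$ and all the variables $s_j,\gamma_j$. Marginals of log-concave functions are log-concave~\cite{prekopa}, so $l\mapsto\log Z(e^{-l})$ is concave. By~\eqref{eq:Z}, its ratio to $l$ tends to $G$ as $l\to\infty$. Its derivative must have the same limit, that is,
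\[
\E_{\mathbb G_\tau}\sum_j\frac{\theta_j\tau}{\tau+|t_j|}\longrightarrow G\qquad(\tau\to0).
\]
On the other hand, integration by parts in~\eqref{eq:gibbs} gives
\[
\tr(\bK\bSig_\tau)+\E_{\mathbb G_\tau}\sum_j\frac{\theta_j|t_j|}{\tau+|t_j|}=QM.
\]
It follows that
\[
\tr(\bK\bSig_\tau)\longrightarrow QM-\theta(\cE)+G=\max_{\cJ\subseteq\cE}\big\{QM-\rank\cJ-\theta(\cE\setminus\cJ)\big\}.
\]
The maximum separates over $m$. For a set $\cJ$ of edges of $\cG_m$, the quantity $Q-\rank\cJ$ is the number of connected components of $\cJ$. The partition into these components cuts no edge of $\cJ$. Conversely, the edges inside the blocks of a partition $\cP$ leave at least $|\cP|$ components. The maximum therefore equals $\Phi(\kappa)$.

(iii) Multiplying a density by a function bounded above and below by positive constants changes its Poincar\'e constant by a bounded factor. We may thus replace each factor $(\tau+|t_j|)^{-\theta_j}$ by
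\[
(\tau^2+t_j^2)^{-\theta_j/2}=c\int_{\mathbb R}\exp\Big(\frac{\theta_j\gamma_j}{2}-\frac12e^{\gamma_j}(\tau^2+t_j^2)\Big)d\gamma_j.
\]
This defines a joint law for $(\bxi,\bgam)$. Given $\bgam$, the vector $\bxi$ is centered Gaussian with covariance $\bK_{\bgam}^{-1}\preceq\bK^{-1}$. The Gaussian Poincar\'e inequality yields
\begin{equation}
\label{eq:condvar}
\E\var(f\mid\bgam)\le C\,\E\|\nabla f\|^2.
\end{equation}
The law of $\bgam$ is log-concave, again by convexity of $\log\det\bK_{\bgam}$. Given $\bxi$, the variable $\gamma_j+\log(\tau^2+t_j^2)$ has a fixed law with finite second moment. Since $|\log(\tau^2+t_j^2)|\le2\log(1/\tau)+|t_j|$, we get $\E\|\bgam\|^2\le C\log^2(1/\tau)$. A log-concave law has Poincar\'e constant at most a universal multiple of its second moment~\cite{bobkov}. For $\bar f(\bgam)=\E(f\mid\bgam)$, we therefore have $\var(\bar f)\le C\log^2(1/\tau)\,\E\|\nabla\bar f\|^2$. Finally,
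\[
\frac{\partial\bar f}{\partial\gamma_j}=-\frac12\cov(f,e^{\gamma_j}t_j^2\mid\bgam),\qquad\var(e^{\gamma_j}t_j^2\mid\bgam)=2\big(e^{\gamma_j}\bb_j^\top\bK_{\bgam}^{-1}\bb_j\big)^2\le2.
\]
Hence $\|\nabla\bar f\|^2\le C\var(f\mid\bgam)$. The claim follows from~\eqref{eq:condvar} and $\var(f)=\E\var(f\mid\bgam)+\var(\bar f)$.
\end{proof}

Since $\tau\to0$ together with $\mu$, the scaled drift is not uniformly bounded, and a qualitative diffusion limit is not enough. We use a quantitative form of Lindeberg's replacement method.

\begin{lemma}[Second moments of the centroids]
\label{lem:transfer}
Under Assumption~\ref{as:iso} and~\eqref{eq:crit}, with $\tau=\epsilon/\sqrt\mu$,
\[
\lim_{\mu\to0}\ \limsup_{i\to\infty}\big\|\mu^{-1}\E\by(i)\by^\top(i)-\bSig_\tau\big\|=0.
\]
\end{lemma}

\begin{proof}
Let $\bxi(i)=\by(i)/\sqrt\mu$ and $L=\log(1/\mu)$. For small $\mu$, we have $\sqrt\mu\le\tau\le1/2$ and $\sqrt\mu\le\lambda=\kappa\sqrt\mu/\tau\le1$. Since $a<2/3$, we can fix $\vartheta<1$ with $\vartheta(1-a)>2a-1$. Then
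\begin{equation}
\label{eq:small}
\lambda^\vartheta/\tau^2=O(\mu^{c}),\qquad\lambda^{2+\vartheta}=o(\mu).
\end{equation}
By Lemma~\ref{lem:mom} and Theorem~\ref{th:oracle}, we eventually have, for any fixed $p$,
\begin{equation}
\label{eq:ximom}
\|\bxi(i)\|_{L^p}\le C/\tau,\qquad\E\|\bxi(i)\|^2\le C.
\end{equation}

\emph{Step 1: A smooth drift.} Write $|t|_\mu=\sqrt{t^2+\mu}$, and set
\[
\Psi(\bxi)=\tfrac12\bxi^\top\bK\bxi+\sum_j\theta_j\log(\tau+|t_j|_\mu),\qquad\bbeta=-\bD\nabla\Psi.
\]
The probability measure $\widehat{\mathbb G}\propto e^{-\Psi}$ has density $1+O(\sqrt\mu/\tau)$ with respect to $\mathbb G_\tau$, uniformly in $\bxi$. The derivative $\varphi(t)=t/(|t|_\mu(\tau+|t|_\mu))$ of $\log(\tau+|t|_\mu)$ satisfies
\begin{equation}
\label{eq:varphi}
|\varphi|\le\frac1\tau,\qquad\varphi'\ge-\frac1{\tau^2},\qquad|\varphi'(t)|\le\frac1{\tau|t|_\mu},\qquad\Big|\varphi(t)-\frac{\sign t}{\tau+|t|}\Big|\le\frac{2\sqrt\mu}{\tau|t|_\mu}.
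\end{equation}
Moreover, $\sqrt\mu/|\bb_j^\top\bxi(i)|_\mu\le\sqrt2\,\omega_j(i)$. Recursion~\eqref{eq:y} can therefore be written as
\begin{equation}
\label{eq:xi}
\bxi(i+1)=\bxi(i)+\mu\bbeta(\bxi(i))+\sqrt\mu\,[\bss(i)+\bn(i)+\br'(i)],
\end{equation}
with $\|\br'-\br\|\le C\lambda\sum_j\omega_j$. Introduce the weights
\[
U(\bxi)=\frac1\tau+\|\bxi\|,\qquad J(\bxi)=\frac{U(\bxi)^2}{\tau}+\frac1{\tau^2}\sum_j\frac1{|t_j|_\mu}.
\]
Lemma~\ref{lem:rem} and~\eqref{eq:ximom} give
\begin{equation}
\label{eq:avJ}
\av\Big\{\sqrt\mu\,\E J(\bxi(i))+\frac{\E\|\br'(i)\|}{\tau\sqrt\mu}\Big\}\le\frac{C\lambda^\vartheta}{\tau^2}.
\end{equation}
By considering separately $|\delta|\le|t|_\mu/2$ and $|\delta|>|t|_\mu/2$, we deduce from~\eqref{eq:varphi} that $|\varphi(t+\delta)-\varphi(t)|\le4|\delta|/(\tau|t|_\mu)$. We also have $|t|_\mu\le|t+\delta|_\mu(1+|\delta|/\sqrt\mu)$. Thus, for all $\bxi$ and $\bz$,
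\begin{equation}
\label{eq:beta}
\|\bbeta(\bxi)\|\le CU(\bxi),\qquad\|\bbeta(\bxi+\bz)-\bbeta(\bxi)\|\le C\tau J(\bxi)\|\bz\|,\qquad J(\bxi+\bz)\le CJ(\bxi)\Big(1+\frac{\|\bz\|}{\sqrt\mu}\Big)^2.
\end{equation}

\emph{Step 2: Regularity of the backward equation.} Fix a smooth compactly supported function $f$, on which the constants may now depend. Let $u(t,\cdot)$ be the image of $f$ under the diffusion semigroup with generator $\tr(\bD\nabla^2)+\bbeta^\top\nabla$. This semigroup is reversible for $\widehat{\mathbb G}$. The drift is smooth with bounded derivatives, so $u$ is a bounded classical solution of
\[
\partial_tu=\tr(\bD\nabla^2u)+g,\qquad g\triangleq\bbeta^\top\nabla u,\qquad u(0,\cdot)=f.
\]
By~\eqref{eq:varphi}, $\nabla^2\Psi\succeq-C\tau^{-2}\bI$. Under this curvature bound, the gradient estimate and the reverse local Poincar\'e inequality~\cite[Theorem~4.7.2]{bgl} give, respectively,
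\[
\|\nabla u(t)\|_\infty\le Ce^{Ct/\tau^2}\|\nabla f\|_\infty,\qquad\|\nabla u(t+\tau^2)\|_\infty\le C\tau^{-1}\|u(t)\|_\infty.
\]
Consequently, for all $t\ge0$,
\begin{equation}
\label{eq:u1}
\|\nabla u(t,\bxi)\|\le C/\tau,\qquad|g(t,\bxi)|\le CU(\bxi)/\tau.
\end{equation}

Let $\sT_s\psi(\bxi)=\E\psi(\bxi+(2s\bD)^{1/2}\bs Z)$ be the heat semigroup, where $\bs Z$ is standard Gaussian. Differentiating its kernel shows that, for $n=1,2,3$ and any number $\psi_0$,
\begin{equation}
\label{eq:heat}
\|\nabla^n\sT_s\psi(\bxi)\|\le Cs^{-n/2}\,\E\big[(1+\|\bs Z\|^n)\,|\psi(\bxi+(2s\bD)^{1/2}\bs Z)-\psi_0|\big].
\end{equation}
For $0\le t'\le t$, Duhamel's formula reads
\begin{equation}
\label{eq:duhamel}
u(t)=\sT_{t-t'}u(t')+\int_0^{t-t'}\sT_s\,g(t-s)\,ds.
\end{equation}
Take $t'=\max\{t-1,0\}$. The first term then has derivatives up to order three bounded by $C$. In the integral, \eqref{eq:u1} and~\eqref{eq:heat} give $\|\nabla^n\sT_sg\|\le Cs^{-n/2}U/\tau$. Using $n=1$ for $s\le\mu$ and $n=2$ for $s>\mu$, we obtain
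\begin{equation}
\label{eq:u2}
\|\nabla u(t,\bxi+\bz)-\nabla u(t,\bxi)\|\le\frac{CL\,U(\bxi)}{\tau}(\sqrt\mu+\|\bz\|)(1+\|\bz\|).
\end{equation}
Together with~\eqref{eq:beta} and~\eqref{eq:u1}, this implies
\begin{equation}
\label{eq:g2}
|g(t,\bxi+\bz)-g(t,\bxi)|\le CL\,J(\bxi)(\sqrt\mu+\|\bz\|)(1+\|\bz\|).
\end{equation}
Let $\bar u=\sT_\mu u$. This function inherits the gradient bounds~\eqref{eq:u1} and~\eqref{eq:u2}, and $|\bar u-u|\le C\sqrt\mu/\tau$. We apply $\sT_\mu$ to~\eqref{eq:duhamel}, and use~\eqref{eq:g2} in~\eqref{eq:heat} with $\psi_0=g(t-s,\bxi)$. The result is
\begin{equation}
\label{eq:u3}
\|\nabla^3\bar u(t,\bxi)\|\le C+CL\,J(\bxi)\int_0^1\frac{ds}{s+\mu}\le CL^2J(\bxi).
\end{equation}

\emph{Step 3: One iteration.} By~\eqref{eq:duhamel},
\[
\bar u(t+\mu)=\sT_\mu\bar u(t)+\int_0^\mu\sT_{\mu+s}\,g(t+\mu-s)\,ds.
\]
By~\eqref{eq:g2}, removing $\sT_{\mu+s}$ changes the integrand by $O(L\sqrt\mu\,J)$. For $0\le s\le\mu$, \eqref{eq:duhamel} and~\eqref{eq:heat} give $\nabla u(t+s)=\nabla\sT_su(t)+O(\sqrt\mu\,U/\tau)$, and~\eqref{eq:u2} gives $\nabla\sT_su(t)=\nabla\bar u(t)+O(L\sqrt\mu\,U/\tau)$. Since $\|\bbeta\|U/\tau\le CJ$, we conclude that
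\begin{equation}
\label{eq:stepdiff}
\bar u(t+\mu,\bxi)=\sT_\mu\bar u(t,\bxi)+\mu\bbeta^\top(\bxi)\nabla\bar u(t,\bxi)+O\big(L\mu^{3/2}J(\bxi)\big).
\end{equation}

We now expand one step of~\eqref{eq:xi}. Removing $\br'$ changes $\E\bar u(t,\bxi(i+1))$ by at most $C\sqrt\mu\,\E\|\br'\|/\tau$. The vector $\be=\mu\bbeta(\bxi)+\sqrt\mu\,\bn$ is eventually $O(\mu/\tau)$ in any fixed $L^p$, and its conditional mean is $\mu\bbeta(\bxi)$. By~\eqref{eq:u2}, \eqref{eq:ximom}, and H\"older's inequality,
\[
\E\bar u(t,\bxi+\sqrt\mu\,\bss+\be)=\E\bar u(t,\bxi+\sqrt\mu\,\bss)+\mu\,\E\big[\bbeta^\top(\bxi)\nabla\bar u(t,\bxi)\big]+O\big(L\mu^{3/2}\tau^{-3}\big).
\]
The vector $\bss$ is independent of $\bxi$, with zero mean and covariance $2\bD$. The second-order Taylor polynomial of $\bar u$ at $\bxi$ thus has the same mean under the increments $\sqrt\mu\,\bss$ and $(2\mu\bD)^{1/2}\bs Z$. By~\eqref{eq:u3} and the last bound in~\eqref{eq:beta},
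\[
\E\bar u(t,\bxi+\sqrt\mu\,\bss)=\E\,\sT_\mu\bar u(t,\bxi)+O\big(L^2\mu^{3/2}\E J(\bxi)\big).
\]
We compare these relations with~\eqref{eq:stepdiff} and use $J\ge\tau^{-3}$. Eventually, and uniformly in $t\ge0$,
\[
\big|\E\bar u(t,\bxi(i+1))-\E\bar u(t+\mu,\bxi(i))\big|\le C\mu L^2\Big[\sqrt\mu\,\E J(\bxi(i))+\frac{\E\|\br'(i)\|}{\tau\sqrt\mu}\Big].
\]
Telescoping over $n=\lceil L^4/\mu\rceil$ iterations, and using~\eqref{eq:avJ} and~\eqref{eq:small}, we arrive at
\begin{equation}
\label{eq:tele}
\limsup_{i\to\infty}\big|\E f(\bxi(i+n))-\E u(n\mu,\bxi(i))\big|\le\frac{CL^6\lambda^\vartheta}{\tau^2}+\frac{C\sqrt\mu}\tau=o(1).
\end{equation}

\emph{Step 4: Mixing.} By Lemma~\ref{lem:gibbs}(iii), the Poincar\'e constant of $\widehat{\mathbb G}$ is at most $CL^2$. Since $n\mu\ge L^4$, the function $\psi=u(n\mu,\cdot)-\E_{\widehat{\mathbb G}}f$ satisfies $\E_{\widehat{\mathbb G}}\psi^2\le Ce^{-cL^2}$. Fix $R\ge1$. On the ball of radius $R+1$, the density of $\widehat{\mathbb G}$ is at least $c_R\tau^{\theta(\cE)}$. If $|\psi|=\delta$ at a point of norm at most $R$, then $|\psi|\ge\delta/2$ on a ball of radius $c\delta\tau$ around that point, by~\eqref{eq:u1}. Hence
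\[
\delta^{2+QM}\,\tau^{QM+\theta(\cE)}\le C_R\,e^{-cL^2}.
\]
The right-hand side decays faster than any power of $\mu$, so $\psi\to0$ uniformly on balls. Since $\psi$ is bounded and $\E\|\bxi(i)\|^2\le C$, relation~\eqref{eq:tele} gives
\begin{equation}
\label{eq:weak}
\lim_{\mu\to0}\ \limsup_{i\to\infty}\big|\E f(\bxi(i))-\E_{\mathbb G_\tau}f\big|=0.
\end{equation}

\emph{Step 5: Tails.} Let $V(\by)=(|\by|-R\sqrt\mu)_+^2$. Its gradient for $\langle\cdot,\cdot\rangle$ is $2\chi\by$, where $\chi=(1-R\sqrt\mu/|\by|)_+$, and $V\le\chi|\by|^2$. Its Hessian is bounded by $2$ and vanishes for $|\by|<R\sqrt\mu$. Since $\langle\by,\bD\bF(\by)\rangle\ge0$, recursion~\eqref{eq:y} gives, with $\delta=|\by^+-\by|$,
\[
\E V(\by^+)\le(1-h\mu)\E V(\by)+C\mu\,\E|\br|^2+\E\big[\delta^2\,\mathbf 1_{\{|\by|+\delta\ge R\sqrt\mu\}}\big].
\]
By~\eqref{eq:ximom} and the inequalities of Cauchy--Schwarz and Markov, the last term is eventually at most $C\mu^2/R$. Relations~\eqref{eq:window}, \eqref{eq:rem}, and~\eqref{eq:small} then yield
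\[
\limsup_{i\to\infty}\E\big[|\bxi(i)|^2\mathbf 1_{\{|\bxi(i)|>2R\}}\big]\le\frac4\mu\limsup_{i\to\infty}\E V(\by(i))\le\frac CR+o(1).
\]
The tails of $\mathbb G_\tau$ are controlled by Lemma~\ref{lem:gibbs}(i). To finish, we apply~\eqref{eq:weak} to smooth truncations of the entries of $\bxi\bxi^\top$ and let $R\to\infty$.
\end{proof}

\begin{theorem}
\label{th:threshold}
\textbf{\emph{(Exact deviation and sharp threshold)}} Let Assumptions~\ref{as:balance}--\ref{as:iso} hold, and let $\eta=\kappa\mu$ and $\epsilon=\mu^a$, with $\kappa>0$ and $1/2<a<2/3$. For every initial condition,
\begin{equation}
\label{eq:exact}
\lim_{\mu\to0}\ \limsup_{i\to\infty}\ \bigg|\frac1\mu\sum_{q=1}^Q\frac1{|\C_q|}\sum_{k\in\C_q}\E\|\bwt_k(i)\|^2_{\bK_q}-\sum_{m=1}^M\max_{\cP}\big\{|\cP|-\kappa W_m(\cP)\big\}\bigg|=0.
\end{equation}
If $\kappa\ge\kappa_\star$, the steady-state MSD of every node $k\in\C_q$ is the oracle value $\mu\tr(\bX_{qq})$ up to $o(\mu)$. If $\kappa<\kappa_\star$, there is $c>0$ such that, for all sufficiently small $\mu$,
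\[
\liminf_{i\to\infty}\sum_{q=1}^Q\sum_{k\in\C_q}\big(\E\|\bwt_k(i)\|^2-\mu\tr(\bX_{qq})\big)\ge c\mu.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mom} and~\eqref{eq:ximom}, the second-moment matrices of $\bwt_k(i)$ and $\by_q(i)$ eventually differ by $O(\mu^{3/2})$ for $k\in\C_q$. Relation~\eqref{eq:exact} is then a consequence of Lemmas~\ref{lem:transfer} and~\ref{lem:gibbs}(ii). By Lemma~\ref{lem:gibbs}, the matrix $\bSig_\tau-\bX$ is positive semi-definite, and
\[
\tr\big(\bK(\bSig_\tau-\bX)\big)\longrightarrow\Phi(\kappa)-\dim\cS.
\]
If $\kappa\ge\kappa_\star$, this limit is zero, and $\bSig_\tau\to\bX$ because $\bK\succ0$. If $\kappa<\kappa_\star$, the limit is positive, and $\tr(\bSig_\tau-\bX)$ stays bounded away from zero. Both remaining claims now follow from Lemma~\ref{lem:transfer}.
\end{proof}

\section{Illustrative examples}

\subsection{Comparison with the earlier bound}

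Take $\eta=\mu^{4/5}$ and $\epsilon=\mu^{2/5}$. The bias bound~\eqref{eq:old} is then of order $\mu^{2/5}$. This is larger than the root-mean-square error of the non-cooperative strategy, so~\eqref{eq:old} leaves open whether cooperation helps or harms. For every $\delta>0$, Theorem~\ref{th:oracle} gives a bias $O(\mu^{3/5-\delta})$ and an MSD equal to $\mu\tr(\bX_{qq})+O(\mu^{11/10-\delta})$.

The term $\eta^2$ in~\eqref{eq:E} cannot be removed. Consider two single-node clusters with $M=1$, $h_1=h_2=p_{12}=1$, and $w_1^o-w_2^o=\Delta>0$. Let $\eta=\mu^b$ and $\epsilon=\mu^a$ with $0\le a<b$. By~\eqref{eq:net},
\[
\E\widetilde w_1(i+1)=(1-\mu R_{x,1})\,\E\widetilde w_1(i)+\mu\eta\,\E\Gamma_{1,i+1}.
\]
By Lemma~\ref{lem:mom}, we eventually have $\Gamma_{1,i+1}\ge1/(1+2\Delta)$, except on an event of probability $O(\lb^p)$ for any fixed $p$. On that event, $|\Gamma_{1,i+1}|\le1/\epsilon$. Taking $p$ large shows that the steady-state bias is at least $c\eta$. Hence the condition $b>1/2$ in~\eqref{eq:range} is necessary in general.

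\subsection{Identical nodes}

Let every cluster be a single node, with $h_k=1$, $\bR_{\bx,k}=\sigma_x^2\bI_M$, and $\sigma_{z,k}^2=\sigma_z^2$. Let $p_{k\ell}=1$ on the edges of a connected graph. Suppose that $M_0\ge1$ entries are common to all tasks, and that the other entries differ between any two neighbors. Assumption~\ref{as:iso} holds with $\nu_q=2/(\sigma_x^2\sigma_z^2)$, and $\bK=(2/\sigma_z^2)\bI$. With $\theta=2\kappa/(\sigma_x^2\sigma_z^2)$, Theorem~\ref{th:threshold} gives the steady-state network MSD
\[
\frac1N\sum_{k=1}^N\E\|\bwt_k\|^2=\frac{\mu\sigma_z^2}{2}\Big(M-M_0+\frac{M_0}{N}\,\Phi_0(\theta)\Big)+o(\mu),
\]
where
\[
\Phi_0(\theta)=
\begin{cases}
\max\{1,\ N-(N-1)\theta\},&\text{on a tree},\\
\max\{1,\ N-N\theta\},&\text{on a ring},\\
\max\{1,\ N-\tfrac12N(N-1)\theta\},&\text{on the complete graph}.
\end{cases}
\]
Indeed, the smallest number of edges cut by a partition into $n\ge2$ blocks is $n-1$, $n$, and $\binom N2-\binom{N-n+1}2$, respectively. In each case, the maximum in~\eqref{eq:Phi} is attained at $n=1$ or $n=N$. The error on the common entries thus falls linearly in $\eta$, from its non-cooperative value to $1/N$ of that value. It reaches this floor at $\theta=1$, $\theta=1-1/N$, and $\theta=2/N$, respectively.

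\section{Conclusion and perspectives}

We showed that, on balanced networks, the reweighted proximal diffusion strategy of~\cite{nassif} follows a centralized filter that knows the common entries of the tasks. This sharpens the bias bound of~\cite{nassif} and replaces mean-square boundedness by the exact first-order MSD. For isotropic gradient noise, we also described the whole passage from non-cooperative to oracle performance. It takes place at $\eta$ of order $\mu$ and ends at a threshold given by the strength of the graphs of common entries.

Several questions remain open. We do not know whether the condition $b-a>1/3$ in~\eqref{eq:range} is necessary. Our constants depend on the size of the network and on the smallest nonzero difference between entries of adjacent tasks, so the results are not uniform over nearly equal tasks. Finally, the threshold for anisotropic noise and the behavior of unbalanced networks are not covered by our arguments, since the comparison diffusion is then not reversible in general.

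\begin{thebibliography}{99}

\bibitem{plata} J.~Plata-Chaves, N.~Bogdanovi\'c, and K.~Berberidis, ``Distributed diffusion-based LMS for node-specific adaptive parameter estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.

\bibitem{chen2014} J.~Chen, C.~Richard, and A.~H. Sayed, ``Multitask diffusion adaptation over networks,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.

\bibitem{nassif} R.~Nassif, C.~Richard, A.~Ferrari, and A.~H. Sayed, ``Proximal multitask learning over networks with sparsity-inducing coregularization,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016, arXiv:1509.01360.

\bibitem{candes} E.~J. Cand\`es, M.~B. Wakin, and S.~P. Boyd, ``Enhancing sparsity by reweighted $\ell_1$ minimization,'' \emph{J. Fourier Anal. Appl.}, vol.~14, 2008.

\bibitem{jin} D.~Jin, J.~Chen, C.~Richard, and J.~Chen, ``Online proximal learning over jointly sparse multitask networks with $\ell_{\infty,1}$ regularization,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.

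\bibitem{zgheib} Y.~Zgheib, L.~Calatroni, M.~Antonini, and R.~Nassif, ``A non-smooth regularization framework for learning over multitask graphs,'' arXiv:2509.17728, 2025.

\bibitem{lorenzo} P.~Di~Lorenzo and A.~H. Sayed, ``Sparse distributed learning based on diffusion adaptation,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013.

\bibitem{su} G.~Su, J.~Jin, Y.~Gu, and J.~Wang, ``Performance analysis of $\ell_0$ norm constraint least mean square algorithm,'' arXiv:1203.1535, 2012.

\bibitem{taheri} O.~Taheri and S.~A. Vorobyov, ``Reweighted $\ell_1$-norm penalized LMS for sparse channel estimation and its analysis,'' arXiv:1401.3566, 2014.

\bibitem{hu} T.~Hu and D.~B. Chklovskii, ``Sparse LMS via online linearized Bregman iteration,'' arXiv:1210.0563, 2012.

\bibitem{fan} J.~Fan and R.~Li, ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \emph{J. Amer. Statist. Assoc.}, vol.~96, 2001.

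\bibitem{zou} H.~Zou, ``The adaptive lasso and its oracle properties,'' \emph{J. Amer. Statist. Assoc.}, vol.~101, 2006.

\bibitem{mukherjee} H.~Chen and D.~Mukherjee, ``Adaptive estimation and inference in semi-parametric heterogeneous clustered multitask learning via Neyman orthogonality,'' arXiv:2605.01907, 2026.

\bibitem{wang} Z.~Wang, Y.~Wang, I.~Narang, F.~Wang, Y.~Wang, and S.~T. Maguluri, ``Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds,'' arXiv:2602.13960, 2026.

\bibitem{zhang} Y.~Zhang and Q.~Xie, ``Steady-state convergence of stochastic approximation,'' arXiv:2609.14922, 2026.

\bibitem{chensayed} J.~Chen and A.~H. Sayed, ``On the learning behavior of adaptive networks---Part I: Transient analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{brydges} D.~Brydges and T.~Spencer, ``Fluctuation estimates for sub-quadratic gradient field actions,'' \emph{J. Math. Phys.}, vol.~53, 2012.

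\bibitem{barthe} F.~Barthe and B.~Klartag, ``Spectral gaps, symmetries and log-concave perturbations,'' arXiv:1907.01823, 2019.

\bibitem{andreasson} R.~Andreasson and L.~Svensson, ``Critical temperatures and collapsing of two-dimensional Log gases,'' arXiv:2510.25312, 2025.

\bibitem{cunningham} W.~H. Cunningham, ``Optimal attack and reinforcement of a network,'' \emph{J. ACM}, vol.~32, 1985.

\bibitem{prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.

\bibitem{bobkov} S.~G. Bobkov, ``Isoperimetric and analytic inequalities for log-concave probability measures,'' \emph{Ann. Probab.}, vol.~27, 1999.

\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\end{thebibliography}

\end{document}
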